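\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumerate}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{A Large Learning Rate Is Necessary for Generalization\\ in Non-Euclidean Convex Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Models trained with a large, then annealed, learning rate often generalize better than models trained with a small one.
\citet{nakkiran} reproduced this in a convex problem, where the gain is a factor of two and disappears at convergence.
We show that in convex learning a large learning rate can be indispensable.

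Consider convex Lipschitz losses on the $d$-dimensional simplex, minimized by exponentiated gradient or by projected SGD on the parametrization $w=u\odot u$.
With $n\ll d$ samples, batch size $b$, and peak learning rate $\eta\le\min\{1,\sqrt{b\log d/n}\}$, the best excess test loss that can be guaranteed is
$\Theta(\min\{1,\frac{b\log d}{\eta n}\})$, even with unlimited epochs and optimal stopping.
Thus a large annealed learning rate learns every such problem from $O(\log d)$ samples, while a small one needs $\Omega(d)$.
On a single problem, the two reach train loss exactly zero, with test losses $O(d^{-2})$ and $\Omega(1)$.
For mirror descent in $\ell_p$, we show that small learning rates are safe if and only if $p=2$.
\end{abstract}

\section{Introduction}

Two runs of SGD that differ only in their learning rates can reach the same train loss and very different test losses, often in favor of the run that starts large.
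\citet{li} proved this for a two-layer network on a particular distribution.
\citet{nakkiran} then found the effect in two-dimensional linear regression: at a common train loss $\eps>0$, annealing can halve the test loss.

Such examples do not tell us whether a large learning rate is ever \emph{needed}.
Is there a standard class of problems, all of which are learned with a large learning rate, that cannot be learned with a small one?
For convex losses one would expect not, since a smaller learning rate can be offset by more epochs.
For Euclidean SGD this expectation is a theorem \citep{bassily}.
We show that it is false on the simplex, and in every $\ell_p$ geometry other than $\ell_2$.

The reason is that a run with a small learning rate sees the whole train set before it has moved very far, so a faint record of that set is present in its weights from early on.
Euclidean gradient flow on a convex loss cannot magnify this record.
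In other geometries the record can be magnified into an overfitted model, and this can happen before anything useful is learned.
A run with a large learning rate escapes, because it does its learning before the record is complete.

We compare two ways of running the same optimizer:
\begin{enumerate}[(A)]
\item A small learning rate throughout, with any number of epochs, any stopping rule, and any averaging of iterates.
\item A large learning rate, annealed linearly to zero.
\end{enumerate}
The table gives the number of samples each needs to guarantee a small constant excess test loss on all convex Lipschitz problems in dimension $d$.
Here the batch size is one, and ``small'' means at most $1/d$.
\begin{center}
\begin{tabular}{lcc}\toprule
Geometry & (A) Small & (B) Large, then annealed\\ \midrule
Euclidean ball & $O(1)$ & $O(1)$\\
Simplex & $\Omega(d)$ (Theorem~\ref{thm:law}) & $O(\log d)$\\
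$\ell_p$ ball, $1<p<\infty$, $p\ne2$ & $\Omega(d/\log d)$ (Theorem~\ref{thm:lp}) & $O(1)$\\ \bottomrule
\end{tabular}
\end{center}

{\bf Our Contribution.}
We determine, up to constants, how the worst-case test loss depends on the peak learning rate, from zero up to the statistically optimal value.
Outside Euclidean geometry it is inversely proportional to the learning rate until it reaches a constant, and training longer does not help.
The upper bounds use known techniques; the lower bounds are new.
To our knowledge, they give the first minimax separation in favor of large learning rates for convex losses.
They also give the first proof that full-batch mirror descent, with arbitrarily small steps and optimal stopping, can fail to learn a convex problem that one-pass mirror descent learns.

{\bf Organization.}
Section~\ref{sec:main} presents the construction and states the theorems.
Section~\ref{sec:discuss} compares them with practice.
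All proofs are in Appendix~\ref{sec:formal}.

\subsection{Related Work}

Our starting point is \citet{nakkiran}, whose mechanism combines early stopping with a mismatch between train and test curvature.
Related results for quadratic losses are due to \citet{wu} and \citet{beugnot}.
\citet{andriushchenko} object that strongly convex models miss the choice among many zero-loss solutions.
Theorem~\ref{thm:zero} shows that this choice, too, can be decided by the learning rate in a convex problem.
For diagonal linear networks with the squared loss, \citet{even} characterize how the step size changes the implicit bias, and \citet{wusu} bound the test loss of minima that are stable for SGD.

Worst-case generalization for convex losses has mostly been studied in Euclidean geometry, where small steps give stability \citep{hardt,bassily}.
The known overfitting results for gradient descent and multi-pass SGD \citep{amir,livni,rapid,burla} therefore need large steps or late stopping.
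For example, the lower bound $\eta\sqrt T+1/(\eta T)$ of \citet{rapid} vanishes if $\eta$ is decreased and the number of steps $T$ is increased suitably.
\citet{sekhari} separate SGD from gradient descent polynomially, in a model that allows the individual losses to be non-convex.

Beyond Euclidean geometry, early-stopped mirror descent is known to generalize for linear prediction \citep{vaskevicius,telgarsky}.
For general convex losses, \citet{asi} observed that mirror steps need not be contractive, and \citet{attia} restored stability by adding a regularizer.
Closest to our mechanism is the recent result of \citet{sensitivity} that mirror descent can amplify a perturbation of its initialization exponentially.
Instability alone does not imply a large test loss: one-pass SGD is unstable and still optimal \citep{koren}.

We borrow two devices.
One is a loss with bad empirical minimizers indexed by a code \citep{feldman}, which builds on \citet{shalev}.
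The other is to record the sample in the iterate and decode it with a maximum of linear functions \citep{koren,schliserman,livni}.
We add a way to amplify the decoded signal within a time that does not grow as the steps shrink.

\section{Convex Example}
\label{sec:main}

A \emph{convex problem} on the simplex $\Delta_d$ is a distribution $\cD$ together with convex losses $f(\cdot;z):\R^d\to\R$ whose subgradients lie in $[-1,1]^d$.
Given i.i.d.\ samples $z_1,\dots,z_n$, the test loss (assumed finite), train loss, and excess test loss are
\[
L_\cD(w)=\E_{z\sim\cD}f(w;z),\qquad
\hat L_n(w)=\frac1n\sum_i f(w;z_i),\qquad
\cE(w)=L_\cD(w)-\min_{\Delta_d}L_\cD .
\]
Training starts at the uniform vector.
At step $t$ we average subgradients over a batch of $b$ samples to get $g_t$, and apply one of the updates
\begin{equation}\label{eq:updates}
w_{t+1}\propto w_t\odot e^{-\eta_tg_t}
\qquad\text{or}\qquad
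w_{t+1}\propto w_t\odot(1-\eta_tg_t/2)^2 .
\end{equation}
The first is exponentiated gradient \citep{kivinen}, the standard form of mirror descent on the simplex.
The second is ordinary SGD with step size $\eta_t/4$ on $u\mapsto f(u\odot u;z)$, projected to the unit sphere.
Our results hold for both.

Unless stated otherwise, $b$ divides $n$ and each epoch splits the train set into batches in an arbitrary way.
A schedule has \emph{peak at most $\eta$} if it takes values in $[0,\eta]$ and is first nondecreasing, then nonincreasing.
This includes constant, step, linear, and cosine schedules, with or without warm-up.

Our example draws $z$ uniformly from $[2n]$. Let $S\subseteq[2n]$ be the set of values in the train set.
The coordinates of $w$ are a \emph{clock} $\gamma$, a pair of \emph{memory} coordinates for each $z$ with difference $r_z=a_z^+-a_z^-$, and a \emph{block} $y$ of $m=O(n)$ coordinates.
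The rest are idle.
A code assigns to each set $A\subseteq[2n]$ with $|A|\ge n/4$ a half $I_A$ of the block, so that different halves overlap in at most $m/3$ coordinates.
Smaller sets get $I_A=\emptyset$.
Write $Y=\sum_jy_j$ and $Y_A=\sum_{j\in I_A}y_j$. The loss is
\begin{equation}\label{eq:loss}
\begin{split}
f(w;z)=\eps\Big[&\underbrace{(\lambda-r_z)_+}_{\text{memory}}
+\underbrace{\big(1-3\gamma+\max\{\gamma_1-\gamma,\ \gamma-\gamma_2,\ W(w)\}\big)_+}_{\text{clock}}\\
&+\underbrace{(2KY+\tfrac1{100}-\gamma)_+}_{\text{shrink}}
+\underbrace{(\rho-Y)_+}_{\text{grow}}\Big]
+\underbrace{\Big(\max_{A\not\ni z}Y_A-\tfrac34Y\Big)_+}_{\text{trap}},
\end{split}
\end{equation}
where
\[
W(w)=\max_{A\subseteq[2n]}\Big\{\lambda\sum_{z\in A}(r_z-\kappa)-KY_A\Big\}.
\]
Here $K$ and $\rho$ are constants, $\lambda,\kappa,\gamma_1,\gamma_2$ are inverse powers of $d$, and $\eps$ sets the time scale.
Every term is a maximum of affine functions.

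The clock grows at a pace set by the learning rate.
At first, the memory term marks each sample that is seen, and the shrink term makes the block very light.
While $\gamma_1<\gamma<\gamma_2$, the term $W$ is active.
Since the block is so light, the maximizing set $A$ is decided by the memory alone, and the gradient moves almost all of the block's mass onto $I_A$.
Finally the shrink term switches off, and the grow term restores the block to constant mass.
The updates are multiplicative, so this last phase preserves the pattern.

With a small learning rate, the memory is complete by the time it is read.
The block then concentrates on $I_S$, which costs nothing on the train set but triggers the trap for every $z\notin S$.
Stopping earlier does not help, because the grow term is still positive.
With a large learning rate, the memory is read while it holds fewer than $n/4$ samples, and no pattern is written.
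For constant $\eps$ the outcomes are as follows.
\begin{center}
\begin{tabular}{llcc}\toprule
Run & Block & Train loss & Test loss\\ \midrule
Small rate, stopped early & light & $\Omega(1)$ & $\Omega(1)$\\
Small rate, converged & concentrated on $I_S$ & $0$ & $\Omega(1)$\\
Large then small, converged & uniform & $0$ & $\le d^{-2}$\\ \bottomrule
\end{tabular}
\end{center}
Matching $\eps$ to the learning rate gives our main result.
Below, $c$ and $C$ denote positive absolute constants.

\begin{theorem}\label{thm:law}
Let $d\ge Cn$ and $0<\eta\le1$, and put
\[
R=\min\Big\{1,\ \frac{b\log d}{\eta n}\Big\}.
\]
\begin{enumerate}
\item There is a convex problem on which, with probability at least $1-e^{-n/8}$, every run with peak at most $\eta$ satisfies
\[
\cE(w)\ge cR\qquad\text{for all $w$ in the convex hull of its iterates.}
\]
Moreover, $\cE(w_t)\ge c$ whenever $\sum_{s<t}\eta_s\ge C\eta n/b$.
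\item On every convex problem, one epoch of $T=n/b$ steps with $\eta_t=\eta(1-\frac t{T+1})$ achieves
$\E\,\cE(w_T)\le C(R+\eta)$.
\end{enumerate}
\end{theorem}

If $\eta\le\sqrt{b\log d/n}$ then $\eta\le R$, so the two parts match.
The first part also shows that a long run has to anneal: every constant learning rate fails on some problem from epoch $C$ onward.
The restriction $n=O(d)$ is unavoidable, since by a covering argument $O(d)$ samples give uniform convergence to any constant accuracy.

The theorem extends to sampling with replacement, at the cost of a factor $\log n$ in the lower bound.
In that case the annealed run also has excess \emph{train} loss $O(R+\eta)$ on every problem (Appendix~\ref{sec:proofs}).

Next, the separation does not rely on early stopping.

\begin{theorem}\label{thm:zero}
Let $d\ge Cn$ and $n\ge Cb\log d$.
There is a convex problem with $f\ge0$ and $\min L_\cD=0$ on which the following holds with probability at least $1-e^{-n/8}$.
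Every run with peak at most $1$, with $\sum_t\eta_t=\infty$, and with $\eta_t\le d^{-3}$ for large $t$, converges to a point $w_\infty$ with $\hat L_n(w_\infty)=0$. Furthermore:
\begin{enumerate}[(A)]
\item If its peak is at most $\frac{b\log d}{6n}$, then $L_\cD\ge c$ at every iterate and at $w_\infty$.
\item If its first $\lfloor\frac n{5b}\rfloor$ learning rates are at least $\frac{Cb\log d}{n}$, then $L_\cD(w_\infty)\le d^{-2}$.
\end{enumerate}
\end{theorem}

Finally, let $1<p<\infty$ and $q=p/(p-1)$.
A convex problem in $\ell_p$ has the unit $\ell_p$ ball as its domain, and subgradients of $\ell_q$ norm at most $1$.
Mirror descent with the potential $\frac1p\|w\|_p^p$ starts from $\theta_0=0$ and sets
\begin{equation}\label{eq:md}
w_t=\phi(\theta_t),\qquad
\theta_{t+1}=\frac{\theta_t-\eta_tg_t}{\max\{1,\|\theta_t-\eta_tg_t\|_q\}},
\end{equation}
where $\phi(x)=\operatorname{sign}(x)|x|^{q-1}$ acts on each coordinate.
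For $p=2$ this is projected SGD.

\begin{theorem}\label{thm:lp}
Let $\eta>0$ and $r=\max\{p,2\}$. There are $c_p,C_p>0$, depending only on $p$, such that:
\begin{enumerate}
\item If $p\ne2$, $n\ge C_p$, and $d\ge C_pn\log n$, there is a convex problem on which, for every train set and batch size, every run with peak at most $\eta$ has
$\cE(w)\ge c_p\min\{1,\frac1{\eta n}\}$ on the convex hull of its iterates.
\item If $b=1$ and $\eta\le n^{1/r-1}$, one epoch of linear decay from $\eta$ has expected excess test loss at most $C_p\min\{1,\frac1{\eta n}\}$ on every convex problem.
\item If $p=2$ and $b=1$, then some constant learning rate below $\eta$, with enough epochs and averaging, has expected excess test loss $O(1/\sqrt n)$ on every convex problem.
\end{enumerate}
\end{theorem}

Part 3 is due to \citet{bassily} and is included for contrast.

\section{Discussion}
\label{sec:discuss}

{\bf Similarities.}
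Several observations about neural networks have counterparts in these theorems.
\begin{itemize}
\item Learning rate and batch size matter through their ratio, up to a critical value. This is the linear scaling rule \citep{goyal}, obtained here as a statement about test loss with unlimited training time.
\item Runs that fit the train set equally well can have very different test losses.
\item The outcome is decided early in training. In Theorem~\ref{thm:zero}, the large learning rate is needed for only a fraction of the first epoch.
\item Stochasticity matters. For $b=n$ we have $R=1$ for all $\eta\le1$. Large stochastic steps take the place of an explicit regularizer, which would also make these problems learnable \citep{shalev}.
\end{itemize}

{\bf Limitations.}
These are worst-case results.
Our losses are non-smooth and have exponentially many pieces, and our constants are very large.
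We do not claim that neural networks overfit by this mechanism.
For the second update in \eqref{eq:updates}, the loss is convex in the predictor $w$ but not in the parameter $u$.
The guarantee for all problems covers one epoch; by Theorem~\ref{thm:law}, each of our schedules with $\sum_t\eta_t=\infty$ eventually overfits on some problem.
We leave open how large the separation can be for smooth losses, and whether it holds for every mirror map on a non-Euclidean space.

\begin{thebibliography}{99}\small
\bibitem[Amir et~al.(2021)]{amir} I.~Amir, T.~Koren, R.~Livni. SGD generalizes better than GD (and regularization doesn't help). COLT, 2021.
\bibitem[Andriushchenko et~al.(2023)]{andriushchenko} M.~Andriushchenko, A.~Varre, L.~Pillaud-Vivien, N.~Flammarion. SGD with large step sizes learns sparse features. ICML, 2023.
\bibitem[Asi et~al.(2021)]{asi} H.~Asi, V.~Feldman, T.~Koren, K.~Talwar. Private stochastic convex optimization: optimal rates in $\ell_1$ geometry. ICML, 2021.
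\bibitem[Attia and Koren(2022)]{attia} A.~Attia, T.~Koren. Uniform stability for first-order empirical risk minimization. COLT, 2022.
\bibitem[Bassily et~al.(2020)]{bassily} R.~Bassily, V.~Feldman, C.~Guzm\'an, K.~Talwar. Stability of stochastic gradient descent on nonsmooth convex losses. NeurIPS, 2020.
\bibitem[Beugnot et~al.(2022)]{beugnot} G.~Beugnot, J.~Mairal, A.~Rudi. On the benefits of large learning rates for kernel methods. COLT, 2022.
\bibitem[Burla and Livni(2026)]{burla} T.~Burla, R.~Livni. All ERMs can fail in stochastic convex optimization: lower bounds in linear dimension. arXiv:2602.08350, 2026.
\bibitem[Even et~al.(2023)]{even} M.~Even, S.~Pesme, S.~Gunasekar, N.~Flammarion. (S)GD over diagonal linear networks: implicit bias, large stepsizes and edge of stability. NeurIPS, 2023.
\bibitem[Feldman(2016)]{feldman} V.~Feldman. Generalization of ERM in stochastic convex optimization: the dimension strikes back. NeurIPS, 2016.
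\bibitem[Goyal et~al.(2017)]{goyal} P.~Goyal et al. Accurate, large minibatch SGD: training ImageNet in 1 hour. arXiv:1706.02677, 2017.
\bibitem[Hardt et~al.(2016)]{hardt} M.~Hardt, B.~Recht, Y.~Singer. Train faster, generalize better: stability of stochastic gradient descent. ICML, 2016.
\bibitem[Kivinen and Warmuth(1997)]{kivinen} J.~Kivinen, M.~Warmuth. Exponentiated gradient versus gradient descent for linear predictors. Information and Computation, 1997.
\bibitem[Koren et~al.(2022)]{koren} T.~Koren, R.~Livni, Y.~Mansour, U.~Sherman. Benign underfitting of stochastic gradient descent. NeurIPS, 2022.
\bibitem[Li et~al.(2019)]{li} Y.~Li, C.~Wei, T.~Ma. Towards explaining the regularization effect of initial large learning rate in training neural networks. NeurIPS, 2019.
\bibitem[Liu and Zhou(2024)]{liu} Z.~Liu, Z.~Zhou. Revisiting the last-iterate convergence of stochastic gradient methods. ICLR, 2024.
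\bibitem[Livni(2024)]{livni} R.~Livni. The sample complexity of gradient descent in stochastic convex optimization. NeurIPS, 2024.
\bibitem[Nakkiran(2020)]{nakkiran} P.~Nakkiran. Learning rate annealing can provably help generalization, even for convex problems. arXiv:2005.07360, 2020.
\bibitem[Schliserman et~al.(2024)]{schliserman} M.~Schliserman, U.~Sherman, T.~Koren. The dimension strikes back with gradients: generalization of gradient methods in stochastic convex optimization. Preprint, 2024.
\bibitem[Sekhari et~al.(2021)]{sekhari} A.~Sekhari, K.~Sridharan, S.~Kale. SGD: the role of implicit regularization, batch-size and multiple epochs. NeurIPS, 2021.
\bibitem[Shalev-Shwartz et~al.(2009)]{shalev} S.~Shalev-Shwartz, O.~Shamir, N.~Srebro, K.~Sridharan. Stochastic convex optimization. COLT, 2009.
\bibitem[Telgarsky(2022)]{telgarsky} M.~Telgarsky. Stochastic linear optimization never overfits with quadratically-bounded losses on general data. COLT, 2022.
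\bibitem[Vansover-Hager et~al.(2025)]{rapid} S.~Vansover-Hager, T.~Koren, R.~Livni. Rapid overfitting of multi-pass stochastic gradient descent in stochastic convex optimization. arXiv:2505.08306, 2025.
\bibitem[Vansover-Hager et~al.(2026)]{sensitivity} S.~Vansover-Hager, M.~Schliserman, O.~Schlisselberg, T.~Koren. Mirror descent beyond Euclidean stability: an exponential separation in initialization sensitivity. arXiv:2606.11431, 2026.
\bibitem[Va\v{s}kevi\v{c}ius et~al.(2020)]{vaskevicius} T.~Va\v{s}kevi\v{c}ius, V.~Kanade, P.~Rebeschini. The statistical complexity of early-stopped mirror descent. NeurIPS, 2020.
\bibitem[Wu et~al.(2021)]{wu} J.~Wu, D.~Zou, V.~Braverman, Q.~Gu. Direction matters: on the implicit bias of stochastic gradient descent with moderate learning rate. ICLR, 2021.
\bibitem[Wu and Su(2023)]{wusu} L.~Wu, W.~Su. The implicit regularization of dynamical stability in stochastic gradient descent. ICML, 2023.
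\bibitem[Zamani and Glineur(2023)]{zamani} M.~Zamani, F.~Glineur. Exact convergence rate of the last iterate in subgradient methods. Preprint, 2023.
\end{thebibliography}

\appendix
\section{Formal Statements}
\label{sec:formal}

Theorems~\ref{thm:law} and~\ref{thm:zero} rest on Lemma~\ref{lem:main}, which analyzes the loss \eqref{eq:loss}.
Theorem~\ref{thm:lp} uses a multi-stage version of the same construction.

\subsection{Notation and Preliminaries}

A \emph{run} is a sequence of learning rates, batches, and subgradients.
Lower bounds are proved run by run, so these choices may be adaptive.
In upper bounds, batches are chosen independently of the data and subgradients by a fixed measurable rule.
We use repeatedly that a subgradient of a finite maximum is a convex combination of subgradients of the entries attaining it.
A term $P_+$ is \emph{on} if $P>0$ and \emph{off} if $P<0$.

Let $M_t=\sum_{s<t}\eta_s$.
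Let $\omega_i(t)=\frac1b\sum_{s<t}\eta_sN_{i,s}$, where $N_{i,s}$ is the number of times index $i$ occurs in batch $s$.
We call a run
\begin{itemize}
\item \emph{$\tau$-slow} if $\omega_i(t)\ge\tau/(2n)$ for all $i$ whenever $M_t\ge\tau$;
\item \emph{$\tau$-fast} if the steps $t$ with $M_t<10^5\tau$ together use fewer than $n/4$ samples.
\end{itemize}

\begin{lemma}\label{lem:slow}
A run in epochs with peak at most $\eta$ has $|\omega_i(t)-M_t/n|\le3\eta/b$, and so is $\tau$-slow for every $\tau\ge6\eta n/b$.
If indices are sampled with replacement, the schedule is fixed with values in $[0,\eta]$, and $\tau\ge16\eta n\log n/b$, then the run is $\tau$-slow with probability at least $1-1/n$.
\end{lemma}
\begin{proof}
Over a complete epoch, $b\omega_i$ increases by one of that epoch's learning rates, and $bM_t/n$ increases by their average.
The discrepancies sum to at most the total variation of the schedule, which is at most $2\eta$.
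In the unfinished epoch both increments lie in $[0,\eta]$.

With replacement, take the first $t$ with $M_t\ge\tau$.
Then $\omega_i(t)$ is a sum of independent variables in $[0,\eta/b]$, with mean at least $\tau/n$.
By the Chernoff bound it is below half its mean with probability at most $e^{-\tau b/(8\eta n)}\le n^{-2}$.
Take a union bound over $i$.
\end{proof}

\begin{lemma}\label{lem:code}
For $0<\zeta<1$ and even $m\ge16n/\zeta^2$, there are vectors $v_A\in\{\pm1\}^m$, indexed by $A\subseteq[2n]$, with $\ip{v_A}{\one}=0$ and $|\ip{v_A}{v_{A'}}|\le\zeta m$ for $A\ne A'$.
\end{lemma}
\begin{proof}
Draw the first half of each $v_A$ uniformly, and let the second half be its negative.
By Hoeffding's inequality a pair fails with probability at most $2e^{-\zeta^2m/4}\le2e^{-4n}$.
There are fewer than $16^n/2$ pairs.
\end{proof}

Both updates in \eqref{eq:updates} have the form $w_{t+1}\propto w_t\odot\exp\chi(-\eta_tg_t)$, with $\chi(x)=x$ or $\chi(x)=2\log(1+x/2)$. On $[-1,1]$,
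\begin{equation}\label{eq:chi}
\chi(0)=0,\qquad \tfrac12\le\chi'\le2,\qquad |\chi(x)-x|\le x^2 .
\end{equation}
Let $D$ be the KL divergence and $x=\chi(-\eta_tg_t)$. For $w\in\Delta_d$, Hoeffding's lemma gives
\[
D(w,w_{t+1})-D(w,w_t)=\log\ip{w_t}{e^x}-\ip wx\le\ip{w_t-w}{x}+\tfrac12\|x\|_\infty^2 .
\]
Together with \eqref{eq:chi}, this yields
\begin{equation}\label{eq:step}
\eta_t\ip{g_t}{w_t-w}\le D(w,w_t)-D(w,w_{t+1})+4\eta_t^2\|g_t\|_\infty^2 .
\end{equation}

The next lemma is the last-iterate argument of \citet{zamani}, which \citet{liu} extended to stochastic mirror descent.

\begin{lemma}\label{lem:decay}
Let $F$ be convex with minimizer $w^*$, and suppose the conditional mean of $g_t$ given the past is a subgradient of $F$ at $w_t$.
Suppose the update satisfies, for all feasible $w$,
\[
\eta_t\ip{g_t}{w_t-w}\le D(w,w_t)-D(w,w_{t+1})+C_0\eta_t^{1+\alpha},
\]
where $D$ is a Bregman divergence and $0<\alpha\le1$.
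If $\eta_t=\eta(1-\frac t{T+1})$, then
\[
\E F(w_T)-F(w^*)\le\frac{2D(w^*,w_0)}{\eta T}+\frac{4C_0}\alpha\eta^\alpha .
\]
\end{lemma}
\begin{proof}
For the analysis, append a step $t=T$ with an exact subgradient.
Put $H_t=\sum_{s=t}^T\eta_s$, $\Lambda_t=1/H_{t+1}$ for $-1\le t<T$, and $\Lambda_T=\Lambda_{T-1}$.
Define $\bar w_{-1}=w^*$ and $\Lambda_t\bar w_t=\Lambda_{t-1}\bar w_{t-1}+(\Lambda_t-\Lambda_{t-1})w_t$.
Convexity of $D(\cdot,w_t)$ gives $\Lambda_tD(\bar w_t,w_t)\le\Lambda_{t-1}D(\bar w_{t-1},w_t)$.
Apply the hypothesis at $\bar w_t$, multiply by $\Lambda_t$, and sum:
\[
\sum_{t=0}^T\eta_t\Lambda_t\,\E[F(w_t)-F(\bar w_t)]\le\frac{D(w^*,w_0)}{H_0}+C_0\sum_{t=0}^T\Lambda_t\eta_t^{1+\alpha}.
\]
Write $e_t=\E F(w_t)-F(w^*)$.
By Jensen's inequality, $\Lambda_t(\E F(\bar w_t)-F(w^*))\le\sum_{s=0}^t(\Lambda_s-\Lambda_{s-1})e_s$.
So the left side is at least $\sum_te_t(\Lambda_{t-1}H_t-\Lambda_tH_{t+1})=e_T$.
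On the right, $H_0\ge\eta T/2$.
With $j=T+1-t$ we have $\Lambda_t\eta_t^{1+\alpha}\le4(\frac\eta{T+1})^\alpha j^{\alpha-1}$, and these terms sum to at most $4\eta^\alpha/\alpha$.
\end{proof}

\subsection{Main Lemma}

\begin{lemma}\label{lem:main}
Let $d\ge Cn$ and $\tau\ge\log d$.
There is a convex problem on $\Delta_d$, with $f\ge0$ and $\min L_\cD=0$, such that with probability at least $1-e^{-n/8}$ the following hold for all runs with learning rates in $[0,1]$.
\begin{enumerate}
\item If the run is $\tau$-slow, then $L_\cD\ge c\log d/\tau$ on the convex hull of its iterates, and $L_\cD(w_t)\ge c$ whenever $M_t\ge C\tau$.
\item If the run is $\tau$-fast, then $|L_\cD(w_t)-\hat L_n(w_t)|\le d^{-2}$ for all $t$.
\item If $\eta_t\le d^{-3}\log d/\tau$ for large $t$, and $\omega_i(t)\to\infty$ for every $i$, then $w_t$ converges to a point with zero train loss.
\end{enumerate}
\end{lemma}

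\begin{proof}
Apply Lemma~\ref{lem:code} with $\zeta=1/3$ and $m=144n$.
For $|A|\ge n/4$ let $I_A=\{j:v_{A,j}=1\}$, and otherwise let $I_A=\emptyset$.
Nonempty sets $I_A$ have size $m/2$, and $|I_A\cap I_{A'}|\le m/3$ for $A\ne A'$.
Use the loss \eqref{eq:loss} with
\[
K=1000,\quad\rho=\frac1{5000K},\quad\lambda=d^{-2},\quad\kappa=d^{-3},\quad\gamma_1=d^{-2/3},\quad\gamma_2=d^{-1/3},\quad\eps=\frac{\log d}{10^5\tau}.
\]
Since $d\ge Cn$, we may assume that $d$ and $d/m$ exceed any given constant.
In particular, at least $d/2$ coordinates are idle.
The bracket in \eqref{eq:loss} has subgradients bounded by $2K$ in each coordinate, and the trap by $3/4$.
As $2K\eps\le0.02$, this is a convex problem.
On the simplex, $0\le W\le\lambda$, where the lower bound comes from $A=\emptyset$.

Let $w^\circ$ have $\gamma=\frac12$, $y_j=2\rho/m$, $a_z^+=\frac1{8n}$, $a_z^-=0$, and its remaining mass on idle coordinates.
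For every $z$, each of the five expressions under $(\cdot)_+$ is at most $-\lambda$ at $w^\circ$.
Hence $\min L_\cD=0$.
Each sample takes a new value with conditional probability at least $1/2$, so $|S|\ge n/4$ with probability at least $1-e^{-n/8}$.
We assume this event.

Let $x_0=\one$ and $x_{t+1}=x_t\odot\exp\chi(-\eta_tg_t)$, so that $w_t=x_t/Z_t$ with $Z_t=\|x_t\|_1\ge d/2$.
Write $\Gamma_t$, $x_z^\pm$, and $X_t$ for the unnormalized versions of $\gamma$, $a_z^\pm$, and $Y$.
Call $h_t=\eps\eta_t$ the \emph{length} of step $t$, and put $\sigma_t=\eps M_t$.
The \emph{force} on a coordinate is the corresponding entry of $-g_t/\eps$.
By \eqref{eq:chi}, a force $F$ changes the logarithm of an unnormalized coordinate by an amount between $h_tF/2$ and $2h_tF$.

Let $t^*\le\infty$ be the first time at which the trap is not off for some $z\in S$.
We analyze the iterates up to time $t^*$, and will find that $t^*=\infty$ for both slow and fast runs.
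Before $t^*$, a step multiplies each coordinate of $x_t$ by at most $1.05$.

\medskip\noindent{\bf Normalization.}
We show by induction that $Z_t\le10d$.
Assume this up to the current time. The following statements then hold for all steps so far, including the current one.

\emph{Clock.}
The force on the clock lies in $[0,5]$.
The expression in the clock term is at least $1-2\gamma-\gamma_2$, so the force is at least $2$ whenever $\Gamma_t<d/5$. Hence $\Gamma_t$ is nondecreasing and
\begin{equation}\label{eq:clock}
\min\{e^{\sigma_t},d/5\}\le\Gamma_t\le e^{10\sigma_t}.
\end{equation}
Call step $t$ \emph{open} if $d^{1/3}/4\le\Gamma_t\le20d^{2/3}$.
At any other step, $\gamma_1-\gamma$ or $\gamma-\gamma_2$ exceeds $\lambda$, so $W$ exerts no force.
Open steps have $\Gamma_t<d/200$, and by \eqref{eq:clock} they satisfy
\begin{equation}\label{eq:open}
\tfrac1{40}\log d\le\sigma_t\le\log d-1 .
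\end{equation}
Their total length is therefore at most $\log d$.

\emph{Memory.}
The memory term pushes $x_z^+$ up and $x_z^-$ down.
The term $W$ pushes in the opposite directions, with force at most $\lambda$.
So over any interval of time, $\log x_z^+$ falls and $\log x_z^-$ rises by at most $B:=2\lambda\log d$.
Also, $x_z^+$ rises only if $r_z\le\lambda$, which implies $x_z^+\le e^B+10\lambda d$.
Thus $x_z^\pm\le2$.

\emph{Block.}
While $\Gamma_t<d/200$ the shrink term is on, and the force on each $y_j$ is at most $1+K-2K=1-K$.
Later steps are not open, so there the force can be positive only if $Y\le\rho$.
Hence $X_t\le11\rho d$ and $Y\le22\rho$.
This gives $2KY<1/100$, so the shrink term is off whenever $\gamma\ge1/50$.

The clock term is off whenever $\gamma\ge1/2$.
So $\Gamma_t$ rises only if $\gamma<1/2$, and it stays below $6d$.
The next normalizer is thus at most $6d+11\rho d+2d\le10d$, which completes the induction.

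\medskip\noindent{\bf Reading the Memory.}
Before any open step, the force on the block has always been at most $1-K$.
By \eqref{eq:open}, at an open step each unnormalized block coordinate is at most $d^{-(K-1)/80}\le d^{-12}$.
Hence $KY<d^{-5}=\lambda\kappa$.
Changing $A$ changes $KY_A$ by at most $KY$.
Considering the addition or removal of one element, we see that every maximizer $A$ in $W$ satisfies
\begin{equation}\label{eq:read}
\{z:r_z\ge2\kappa\}\subseteq A\subseteq\{z:r_z>0\}.
\end{equation}
The force from $W$ acts on $a_z^\pm$ only if $z$ belongs to a maximizer.
By induction, $r_z=0$ until $z$ has appeared in a batch.
So at an open step, every maximizer consists of values that have already been seen.

\medskip\noindent{\bf Slow Runs.}
By \eqref{eq:open}, the first open step has $M_t\ge\tau$.
At that time $\eps\omega_i\ge\eps\tau/(2n)\ge2/d$ for every $i$.
Fix $z=z_i$. Until that time, $x_z^+$ is nondecreasing and $x_z^-$ is nonincreasing.
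If $r_z<\lambda$ throughout, then $\log x_z^+\ge\eps\omega_i/2\ge1/d$ at the end.
Otherwise $x_z^+-x_z^-$ has reached $\lambda d/2$.
In both cases $x_z^+-x_z^-\ge\frac1{2d}$ at the first open step.
Afterwards this difference is at least $\frac1{2d}-4B\ge\frac1{4d}$, so $r_z\ge\frac1{40d^2}\ge2\kappa$.
By \eqref{eq:read}, $S$ is the unique maximizer at every open step.

The force on the block is therefore a constant vector plus a nonnegative multiple of the indicator of $I_S$.
It follows that $y=\alpha\one+\beta\one_{I_S}$ with $\alpha>0$ and $\beta\ge0$, and that the ratio $(\alpha+\beta)/\alpha$ never decreases.
If $z\in S$ and $z\notin A$, then $A\ne S$, and
\[
Y_A\le\alpha m/2+\beta m/3\le\tfrac23Y<\tfrac34Y .
\]
So the trap is off at all times up to and including $t^*$, which means that $t^*=\infty$.

We claim that every iterate satisfies
\begin{equation}\label{eq:off}
Y-Y_S\le\rho/200 .
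\end{equation}
While $\Gamma_t<d/200$ the block has only shrunk, so $Y\le2m/d\le\rho/200$.
At later times, $\Gamma_t$ has crossed the interval $(10d^{1/3},d^{2/3}/2)$.
The steps that start in this interval have total length at least $\frac1{10}\log(d^{1/3}/22)\ge\frac1{40}\log d$.
At these steps $\gamma_1<\gamma<\gamma_2$, so $W$ is the unique largest entry in the clock term.
The force on $I_S$ then exceeds the force on the rest of the block by exactly $K$.
Hence $(\alpha+\beta)/\alpha\ge d^{K/80}$ afterwards, and $Y-Y_S\le d^{-12}$. This proves \eqref{eq:off}.

Inequality \eqref{eq:off} is linear, so it holds at any $w$ in the convex hull of the iterates.
If $Y<\rho/20$, the grow term gives $L_\cD(w)\ge\eps\rho/2$.
If $Y\ge\rho/20$, then for each $z\notin S$ the trap is at least
\[
Y_S-\tfrac34Y\ge\tfrac14Y-\rho/200\ge\rho/200 .
\]
At least half of all values $z$ lie outside $S$, so in this case $L_\cD(w)\ge\rho/400$.

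It remains to show that the second case holds at all late iterates.
Once $\sigma_t\ge\log d$, we have $\Gamma_t\ge d/5$ and $\gamma\ge1/50$.
From then on only the grow term acts on the block.
So $X_t$ is nondecreasing, and $\log X_t$ gains at least $h_t/2$ per step as long as $X_t<\rho d/2$.
At the start of this period, $\log X_t\ge-4K(\log d+1)$.
Therefore $X_t\ge\rho d/2$, and so $Y\ge\rho/20$, once $\sigma_t\ge20K\log d$.
This proves part 1.

\medskip\noindent{\bf Fast Runs.}
By \eqref{eq:open}, open steps have $M_t<10^5\tau$.
So at an open step every maximizer has $|A|<n/4$ and $I_A=\emptyset$.
All coordinates of the block then receive the same force and remain equal.
Thus $Y_A\le Y/2$ for all $A$, the trap is off for every $z\in[2n]$, and $t^*=\infty$.
The only other term that depends on $z$ is the memory term.
Since $r_z\ge-2(e^B-e^{-B})/d\ge-\lambda$, its contribution lies in $[0,2\eps\lambda]$.
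This proves part 2.

\medskip\noindent{\bf Convergence.}
This is the perceptron argument, and it applies to any run.
The loss is a sum of five terms $P_+$, where $P$ is convex, has subgradients in $[-1,1]^d$, and satisfies $P(w^\circ)\le-\eps\lambda$.
A subgradient of $P_+$ at $w$ has the form $\xi g$, where $g\in\partial P(w)$ and $\xi\in[0,1]$, with $\xi=0$ if the term is off and $\xi=1$ if it is on.
By convexity, $\ip{\xi g}{w-w^\circ}\ge\xi\eps\lambda$.
Let $\xi_t$ be the sum of the five coefficients, averaged over the batch. Then
\[
\ip{g_t}{w_t-w^\circ}\ge\eps\lambda\xi_t,\qquad\|g_t\|_\infty^2\le\|g_t\|_\infty\le\xi_t .
\]
For large $t$ we have $\eta_t\le\eps\lambda/8$, so summing \eqref{eq:step} at $w^\circ$ gives $\sum_t\eta_t\xi_t<\infty$.
Hence $\log x_t$ converges, and $w_t$ has a limit $w_\infty$.
If $f(w_\infty;z_i)>0$, then $\xi_t\ge N_{i,t}/b$ for all large $t$.
This contradicts $\omega_i(t)\to\infty$, and part 3 follows.
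\end{proof}

\subsection{Proofs of Theorems~\ref{thm:law} and~\ref{thm:zero}}
\label{sec:proofs}

\begin{proof}[Proof of Theorem~\ref{thm:law}]
Apply Lemma~\ref{lem:main} with $\tau=\max\{\log d,6\eta n/b\}$.
By Lemma~\ref{lem:slow}, every run with peak at most $\eta$ is $\tau$-slow.
Since $\log d/\tau\ge R/6$, the first bound follows.
If $\tau=\log d$, this bound is already a constant.
Otherwise $\tau=6\eta n/b$, and the second bound is the lemma's statement about $M_t\ge C\tau$.

For part 2, each batch in the first epoch is independent of the past.
Apply Lemma~\ref{lem:decay} to $F=L_\cD$, using \eqref{eq:step} and $D(w^*,w_0)\le\log d$.
This gives $\E\,\cE(w_T)\le\frac{2b\log d}{\eta n}+16\eta$.
Also $\cE\le2$ on the simplex.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:zero}]
Apply Lemma~\ref{lem:main} with $\tau=\log d$.
By Lemma~\ref{lem:slow}, $\omega_i(t)\to\infty$ for each $i$, so the run converges to zero train loss.
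In case (A) the run is $\tau$-slow.
In case (B), the first $\lfloor\frac n{5b}\rfloor$ steps use at most $n/5$ samples, and their learning rates sum to at least $\frac C{10}\log d\ge10^5\tau$.
So the run is $\tau$-fast.
The bounds on the iterates pass to $w_\infty$ by continuity.
\end{proof}

\noindent{\bf Sampling with Replacement.}
Fix any schedule with values in $[0,\eta]$, and take $\tau=\max\{\log d,16\eta n\log n/b\}$.
Lemmas~\ref{lem:slow} and~\ref{lem:main} give $\cE\ge c\min\{1,\frac{b\log d}{\eta n\log n}\}$ on the convex hull of the iterates, with probability at least $1-e^{-n/8}-1/n$.

For the upper bound, let $b\le n/2$ and run linear decay for $T=\lfloor\frac n{2b}\rfloor$ steps.
We may assume $R<1$.
Lemma~\ref{lem:decay} with $F=\hat L_n$ gives $\E[\hat L_n(w_T)-\min\hat L_n]\le C(R+\eta)$.
We pass to the test loss following an idea of \citet{koren}.
Condition on the sampled indices, which form a set $J$ with $|J|\le n/2$.
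Run one pass over $J$ with a constant step $\eta'\le1$, and sum \eqref{eq:step} at a minimizer of $\sum_{i\in J}f(\cdot;z_i)$.
Each loss incurred in this pass has mean at least $\min L_\cD$, so
\[
\E\min_w\sum_{i\in J}f(w;z_i)\ge|J|\min L_\cD-\frac{\log d}{\eta'}-4\eta'|J| .
\]
Take $\eta'=\eta$. The samples outside $J$ are independent of $w_T$, and therefore
\[
\E\hat L_n(w_T)-\min L_\cD\ge\tfrac12\E\,\cE(w_T)-R-2\eta .
\]
Since $\E\min\hat L_n\le\min L_\cD$, we conclude that $\E\,\cE(w_T)=O(R+\eta)$.

\subsection{Proof of Theorem~\ref{thm:lp}}

In $\ell_p$ we amplify the pattern by a constant factor at a time.
It is written into a block at a level where $\phi$ is flat.
The block is then shifted to a level where $\phi$ is steep, and the pattern is copied to the next block at twice the amplitude.
In this subsection, implied constants depend only on $p$.

\begin{proof}[Proof of part 1]
Let $\tau=\max\{1,6\eta n\}$, $\eps=\frac1{20\tau}$, and $\mu=\frac1{40n}$.
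Every run with peak at most $\eta$ is $\tau$-slow, and its steps have length $h_t=\eps\eta_t\le2\mu$.
As before, $z$ is uniform on $[2n]$ and $S$ is the set of sample values.

\medskip\noindent{\bf Parameters.}
Let $\Delta(s,\beta)=\frac12(\phi(s+\beta)-\phi(s-\beta))$.
Since $q\ne2$, there are $s_-,s_+$ such that
\begin{equation}\label{eq:distort}
\Delta_+:=\min_{|s-s_+|\le1,\ \frac12\le\beta\le2}\Delta(s,\beta)
\;>\;2^{q+3}\max_{|s-s_-|\le1,\ 0\le\beta\le2}\Delta(s,\beta).
\end{equation}
Indeed, if $q>2$ then $\phi'(s)\to\infty$ as $s\to\infty$, and we take $s_-=0$ and $s_+$ large.
If $q<2$ then $\phi'(s)\to0$, and we take $s_+=0$ and $s_-$ large.
This is the only use of $p\ne2$.

Put $Q=4|s_-|+4|s_+|+2$.
Apply Lemma~\ref{lem:code} with $\zeta=\Delta_+/(8\phi(Q))$ and $m=O(n)$.
Let $\bar v_A=m^{-1/q}v_A$ and $\bar\one=m^{-1/q}\one$, which are unit vectors in $\ell_q$.
We choose, in this order and depending only on $p$, a small $\delta>0$, a small $a>0$, and a large lower bound on $n$. Set
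\[
k=\lceil2\log_2n\rceil,\qquad a_j=2^{j-k}a,\qquad\ell_j=\frac1{100(k-j+1)^2}\qquad(1\le j\le k).
\]
The coordinates of $w$ are a clock $\gamma$, a memory coordinate $w_z$ for each $z$, and blocks $y^1,\dots,y^k\in\R^m$.
This requires $O(n\log n)$ dimensions.
The corresponding coordinates of $\theta$ are denoted $\vartheta$, $\theta_z$, and $\theta^j$.

\medskip\noindent{\bf The Loss.}
Stage $j$ consists of three convex functions:
\begin{align*}
V_{j,1}&=-s_-a_j\ip{\bar\one}{y^j},\\
V_{j,2}&=\max_A\ip{\bar v_A}{\tfrac18a_{j-1}y^{j-1}-a_jy^j}\qquad(j\ge2),\\
V_{j,3}&=-(s_+-s_-)a_j\ip{\bar\one}{y^j}.
\end{align*}
The first stage reads from the memory instead:
\[
V_{1,2}=\max_A\Big\{\frac\mu8\sum_{z\in A}\big(w_z-\tfrac12\phi(\mu/2)\big)-a_1\ip{\bar v_A}{y^1}\Big\}.
\]
Starting at $1/8$, lay out consecutive intervals of length $2\ell_j$, one for each pair $(j,i)$ in lexicographic order.
They all fit inside $[1/8,1/4]$.
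The middle half $[\alpha_{j,i},\alpha_{j,i}+\ell_j]$ of each interval is \emph{window} $(j,i)$. Define
\[
G_{j,i}(w)=\max\Big\{\delta\ell_j\big(\phi(\alpha_{j,i})-\gamma\big),\ \ \delta\ell_j\big(\gamma-\phi(\alpha_{j,i}+\ell_j)\big),\ \ V_{j,i}(w)/\ell_j\Big\}.
\]
With $\nu=a^{q-1}\Delta_+/4$, the loss consists of a memory term, a clock term, and a trap:
\[
f(w;z)=\eps\big(\phi(\mu)-w_z\big)_+
+\eps\Big(\phi(\tfrac12)-\gamma+\sum_{j,i}G_{j,i}(w)\Big)_+
+\tfrac12\Big(\max_{A\not\ni z}\ip{\bar v_A}{y^k}-\nu\Big)_+ .
\]
Subgradients of $\sum G_{j,i}$ have $\ell_q$ norm at most $\delta+O(a)+O(n^{1/q-1}k^2)\le1$.
So those of $f$ have norm at most $3\eps+\frac12<1$.

\medskip\noindent{\bf The Trajectory.}
We prove by induction on time that $0\le\vartheta\le\frac23$, that $0\le\theta_z\le3\mu$ with $\theta_z=0$ for $z\notin S$, and that
\begin{equation}\label{eq:form}
\theta^j=a_j(s_j\bar\one+\beta_j\bar v_S),\qquad\beta_j\ge0,\qquad|s_j|+\beta_j\le Q .
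\end{equation}
These conditions give $\|\theta\|_q\le\frac23+3\mu n^{1/q}+2Qa<1$.
It therefore suffices to check that they are preserved by the step $\theta_t-\eta_tg_t$, without the rescaling in \eqref{eq:md}.
Assume they have held so far.
Since $\ip{v_A}{\one}=0$, \eqref{eq:form} implies
\begin{equation}\label{eq:corr}
\ip{\bar v_A}{y^j}=a_j^{q-1}\Delta(s_j,\beta_j)\,\frac{\ip{v_A}{v_S}}m .
\end{equation}
For $j=k$ and $A\ne S$, this is at most $a^{q-1}\phi(Q)\zeta=\nu/2$.
So the trap is off for all $z\in S$.

\emph{Timing.}
We have $\|y^j\|_p\le\phi(Qa_j)$.
Hence $|V_{j,i}|=O(a_j^q)$, with an extra $O(n^{1-q})$ for $V_{1,2}$.
Let $c_0$ be the minimum of $\phi'$ on $[1/8,1/4]$.
Since $a_j$ decays geometrically in $k-j$ and $\ell_j$ only polynomially, our choice of $a$ and $n$ ensures
\[
|V_{j,i}|<c_0\delta^2\ell_j^3\qquad\text{and}\qquad h_t\le\delta\ell_j\qquad\text{for all }j,i.
\]
Consequently $V_{j,i}/\ell_j$ is the unique largest entry of $G_{j,i}$ when $\vartheta$ is at least $\delta\ell_j$ inside the window.
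It is not a largest entry when $\vartheta$ is at least $\delta\ell_j$ outside.
Also $|\sum G_{j,i}|\le\delta$.
So the clock term is on when $\vartheta\le\frac13$, and then $\vartheta$ advances by between $(1-\delta)h_t$ and $(1+\delta)h_t$.
In general it advances by between $0$ and $(1+\delta)h_t$, and it stops once $\gamma>\phi(\frac12)+\delta$.
Thus $\gamma\le\phi(\frac12)+2\delta$ and $\vartheta\le\frac23$.
The functions $V_{j,i}$ act one at a time, in lexicographic order.

Let $\pi_{j,i}=\sum_th_t\xi_t/\ell_j$, summed over the steps so far, where $\xi_t\in[0,1]$ is the coefficient of the entry $V_{j,i}/\ell_j$ in $g_t/\eps$.
The timing above gives $\pi_{j,i}\le\frac{1+4\delta}{1-\delta}\le1+6\delta$ always.
Once the window has been passed, it also gives $\pi_{j,i}\ge\frac{1-4\delta}{1+\delta}\ge1-6\delta$.

\emph{Decoding.}
We include in the induction the claim that $S$ is the unique maximizer in $V_{j,2}$ whenever that function acts.
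If this has been true so far, the blocks have the form \eqref{eq:form} with
\begin{equation}\label{eq:progress}
s_j=\pi_{j,1}s_-+\pi_{j,3}(s_+-s_-),\qquad\beta_j=\pi_{j,2}-\tfrac18\pi_{j+1,2},
\end{equation}
where $\pi_{k+1,2}=0$.
For small $\delta$, it follows that $|s_j-s_-|\le1$ and $0\le\beta_j\le2$ while $V_{j,2}$ acts.
At all times after stage $j$, we have $|s_j-s_+|\le1$ and $\frac12\le\beta_j\le2$.

Consider first $j=1$.
When $\vartheta$ reaches $1/8$ we have $\eps M_t\ge1/20$, so $M_t\ge\tau$ and $\eps\omega_i\ge\mu$ for all $i$.
Until then $\theta_z$ is nondecreasing, and it receives the full push of the memory term as long as it is below $\mu$.
Hence $\theta_z\ge\mu$ for all $z\in S$ at that time.
It never exceeds $3\mu$, because it rises only when $\theta_z\le\mu$.
Afterwards $V_{1,2}$ lowers $\theta_z$ by at most $\mu/4$ in total, and only for $z\in S$.
So $w_z\ge\phi(\mu/2)$ on $S$ and $w_z=0$ off $S$.
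The memory part of $V_{1,2}$ thus prefers $S$ to every other set by at least $\mu\phi(\mu/2)/16=\Omega(n^{-q})$.
The other part is $O(a_1^q)=O(n^{-2q})$, so $S$ is the unique maximizer.

For $j\ge2$, by \eqref{eq:corr}, the quantity maximized in $V_{j,2}$ is
\[
\frac{a_{j-1}^q}8\Big(\Delta(s_{j-1},\beta_{j-1})-2^{q+3}\Delta(s_j,\beta_j)\Big)\frac{\ip{v_A}{v_S}}m .
\]
The middle factor is positive by \eqref{eq:distort}, so $S$ is again the unique maximizer.
Hence \eqref{eq:progress} holds after the current step.
It implies the bounds in \eqref{eq:form}, and the induction is complete.

\medskip\noindent{\bf Test Loss.}
Let $w$ be a convex combination of iterates.
By \eqref{eq:corr}, every iterate has $\ip{\bar v_S}{y^k}\ge0$, and those with $\vartheta>\frac13$ have $\ip{\bar v_S}{y^k}\ge4\nu$.
If the latter carry at least half the weight, the trap is at least $\nu/2$ at $w$ for every $z\notin S$, and $L_\cD(w)\ge\nu/4$.
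Otherwise, $w$ has $\gamma\le\frac12\phi(\frac13)+\frac12\phi(\frac12)+\delta$.
Since $G_{j,i}(w)\ge-\delta\ell_j$, the clock term then gives
\[
L_\cD(w)\ge\eps\Big(\tfrac12\phi(\tfrac12)-\tfrac12\phi(\tfrac13)-2\delta\Big)=\Omega(\eps).
\]
On the other hand, the point with $\gamma=\phi(\frac23)$ and all other coordinates zero has test loss $\eps\phi(\mu)=O(\eps n^{1-q})$.
So $\cE(w)=\Omega(\eps)=\Omega(\min\{1,\frac1{\eta n}\})$.
\end{proof}

\begin{proof}[Proof of parts 2 and 3]
Let $D$ be the Bregman divergence of $\frac1p\|w\|_p^p$.
On the unit ball, $D(w',w)=\Omega(\|w'-w\|_p^r)$.
For $p\ge2$ this standard bound holds coordinate by coordinate.
For $p<2$ it follows from H\"older's inequality in the form $\sum_j|w_j|^{p-2}x_j^2\ge\|x\|_p^2$, valid for $\|w\|_p\le1$.
The optimality condition for the mirror step is
\[
\eta_t\ip{g_t}{w_{t+1}-w}\le D(w,w_t)-D(w,w_{t+1})-D(w_{t+1},w_t).
\]
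By Young's inequality, the hypothesis of Lemma~\ref{lem:decay} holds with $\alpha=1/(r-1)$.
One epoch therefore gives $\E\,\cE(w_n)=O(\frac1{\eta n}+\eta^{1/(r-1)})$.
The first term dominates when $\eta\le n^{1/r-1}$, and $\cE\le2$ always. This proves part 2.

For part 3, cycle through the data for $T$ steps with learning rate $\eta'=\sqrt n/T$.
Here $T\ge n^2$ is a multiple of $n$, large enough that $\eta'\le\eta$.
Iterates within an epoch differ by at most $\eta'n$.
So the usual regret bound shows that the average iterate has excess train loss $O(\frac1{\eta'T}+\eta'n)=O(1/\sqrt n)$.
Now compare runs on two train sets that differ in one sample.
By monotonicity of subgradients, a step on a shared sample increases their squared distance by at most $4\eta'^2$.
A step on the differing sample increases their distance by at most $2\eta'$.
The runs thus stay within $2\eta'\sqrt T+2\eta'T/n=O(1/\sqrt n)$ of each other.
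This uniform stability bounds the expected gap between test and train loss by $O(1/\sqrt n)$.
\end{proof}

\end{document}
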